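\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{SO(3)}
\newcommand{\SE}{SE(3)}
\newcommand{\Mt}{\tilde{M}}
\newcommand{\Ct}{\tilde{C}}

\begin{document}
\begin{frontmatter}

\title{A Short Stability Proof for Geometric Impedance Control on $\SE$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seo, Prakash, Rose, Choi and Horowitz proposed a geometric impedance controller for robotic manipulators and analyzed it by adding a small cross term to the energy.
We give a shorter proof of their asymptotic stability theorem.
It rests on one identity: the elastic force plus any positive multiple of the error momentum solves a stable first-order linear equation with square-integrable input.
Two choices of the multiple show that force and momentum both tend to zero.
No cross term, Barbalat lemma or Matrosov theorem is needed.
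As in the original proof, the motion is free of external torque and of singularities, and the operational space inertia and Coriolis matrices are bounded along it.
The boundedness is tacit in the original statement, and we show by an example that it cannot be omitted.
Under the same assumptions, the identity gives exponential convergence below an explicit energy level.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Impedance control makes the end-effector of a manipulator behave like a mass attached to its target by a spring and a damper \citep{hogan1985}, and it is usually formulated in operational space \citep{khatib1987}.
Building on \citet{bullo1999} and \citet{lee2010}, \citet{seo2023} designed such a controller directly on $\SE$.
Their main theorem states that the desired trajectory is asymptotically stable for all positive definite gains.

The total energy is the natural Lyapunov function for this problem \citep{koditschek1989}, but its derivative involves only the velocity error.
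Since a tracking loop is time-varying, LaSalle's invariance principle does not apply directly.
Three remedies are common.
The first adds a small cross term to the energy, as in \citet{bullo1999}, \citet{lee2010} and \citet{seo2023}.
One must then choose its coefficient so that the new function is positive definite and its derivative is negative definite.
The second appeals to Matrosov's theorem \citep{paden1988}.
Both appear in the recent work of \citet{cervantes2026}.
The third applies Barbalat-type results twice, first to the velocity error and then to its derivative, checking uniform continuity each time.
\citet{hampsey2026} take this route for a related controller on $\SE$.

In this paper, all of these steps are replaced by one identity.
Let $f_g$ be the elastic force, $e_V$ the velocity error and $\Mt$ the operational space inertia.
For every $a>0$, the closed loop satisfies
\begin{equation*}
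 \Big(\frac{d}{dt}+a\Big)\big(f_g+a\Mt e_V\big)=O(\|e_V\|).
\end{equation*}
The right-hand side is square integrable because the damper dissipates a finite amount of energy.
Hence $f_g+a\Mt e_V\to0$, and comparing $a=1$ with $a=2$ gives $f_g\to0$ and $e_V\to0$.
There is no parameter to tune, no quadratic form to test and no acceleration to estimate.

We assume, as \citet{seo2023} do, that there is no external torque and that the motion is nonsingular.
Their proof also treats the norms of $\Mt$ and of the Coriolis matrix $\Ct$ as constants, although their statement does not say that these are bounded.
We make this hypothesis explicit and show that the theorem is false without it.

The closest earlier idea known to us is that of \citet{praly2019}, who makes a weak Lyapunov function strict by adding the Lyapunov function of an observer.
Our identity is an output injection argument of the same kind.
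Passing from a square-integrable signal to convergence through a stable filter is classical \citep{desoer1975}.
\citet{ortega1989} use it for controllers such as that of \citet{slotine1987}, where the filter is built into the control law.
The momentum form of the dynamics is familiar from momentum observers \citep{deluca2003}, and exponential stability of geometric tracking laws goes back to \citet{bullo1999}.
Our contribution is to find the filter inside the unmodified impedance loop and to reduce the proof to it.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:stability} contains the stability proofs, Section~\ref{sec:example} the counterexample, and Section~\ref{sec:conclusion} the conclusions.
The routine differentiations are written out in Appendix~\ref{app}, so no result from the literature is needed beyond the standard manipulator model.

\section{Manipulator Model}\label{sec:model}
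\subsection{Lie group notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm.
For $\omega\in\mathbb{R}^3$, the matrix $\hat\omega$ is defined by $\hat\omega x=\omega\times x$, and $(\cdot)^\vee$ inverts this map.
Poses and twists are represented by
\begin{equation*}
 g=\begin{bmatrix}R&p\\0&1\end{bmatrix}\in\SE,\qquad
 \widehat{\begin{bmatrix}v\\ \omega\end{bmatrix}}=\begin{bmatrix}\hat\omega&v\\0&0\end{bmatrix}.
\end{equation*}

\subsection{Kinematics}
The arm has six revolute joints, so its joint vector $q$ ranges over a torus.
The end-effector pose is $g(q)=e^{\hat\xi_1q_1}\cdots e^{\hat\xi_6q_6}g(0)$, where the $\xi_i$ are the joint twists \citep{murray1994}.
The body velocity $V^b$ and body Jacobian $J_b$ satisfy $\dot g=g\hat V^b$ and $V^b=J_b(q)\dot q$.
The set $\mathcal{R}\subset\mathbb{R}^3$ of reachable positions is compact.

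\subsection{Dynamics}
With no external torque, the equation of motion is $M(q)\ddot q+C(q,\dot q)\dot q+G(q)=T$.
Here $M$ is smooth, symmetric and positive definite, and
\begin{equation}\label{eq:christoffel}
 C_{ij}=\tfrac12\sum_k\big(\partial_kM_{ij}+\partial_jM_{ki}-\partial_iM_{kj}\big)\dot q_k .
\end{equation}

\begin{assum}\label{as:1}
The Jacobian $J_b$ is invertible along the motions considered, which are defined for $t\ge t_0$.
\end{assum}

In operational space the dynamics become
\begin{equation}\label{eq:dyn}
 \Mt\dot V^b+\Ct V^b+\tilde G=\tilde T,
\end{equation}
where $\tilde G=J_b^{-T}G$, $\tilde T=J_b^{-T}T$ and
\begin{equation*}
 \Mt=J_b^{-T}MJ_b^{-1},\qquad
 \Ct=J_b^{-T}(C-MJ_b^{-1}\dot J_b)J_b^{-1}.
\end{equation*}
Appendix~\ref{app:inertia} verifies the two standard properties
\begin{equation}\label{eq:props}
 \dot{\Mt}=\Ct+\Ct^T,\qquad \Mt\succeq mI,
\end{equation}
with a constant $m>0$ that depends only on the arm.

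\section{Stability of Geometric Impedance Control on $\SE$}\label{sec:stability}
\subsection{Error vectors and potential}
Let $g_d(t)$ be the desired pose, with rotation $R_d$, position $p_d$ and body velocity $V_d^b$.

\begin{assum}\label{as:2}
The positions $p$ and $p_d$ lie in $\mathcal{R}$.
The functions $g_d$ and $V_d^b$ are continuously differentiable, so that the control laws below are defined.
\end{assum}

We work with the relative pose
\begin{equation*}
 h=g_d^{-1}g=\begin{bmatrix}Q&r\\0&1\end{bmatrix},\quad Q=R_d^TR,\quad r=R_d^T(p-p_d).
\end{equation*}
The transported desired velocity and the velocity error are
\begin{equation*}
 V_d^*=(h^{-1}\hat V_d^bh)^\vee,\qquad
 e_V=\begin{bmatrix}e_v\\ e_\Omega\end{bmatrix}=V^b-V_d^* .
\end{equation*}
Fix symmetric positive definite gains $K_p,K_R\in\mathbb{R}^{3\times3}$ and $K_d\in\mathbb{R}^{6\times6}$.
In these variables, the potential and the elastic force of \citet{seo2023} are
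\begin{align}
 P&=P_R+P_p=\tr\big(K_R(I-Q)\big)+\tfrac12r^TK_pr,\label{eq:P}\\
 f_g&=\begin{bmatrix}f_p\\ f_R\end{bmatrix}
 =\begin{bmatrix}Q^TK_pr\\ (K_RQ-Q^TK_R)^\vee\end{bmatrix}.\label{eq:f}
\end{align}
Direct differentiation (Appendix~\ref{app:kin}) gives
\begin{equation}\label{eq:kin}
 \dot h=h\hat e_V,\qquad \dot P=f_g^Te_V .
\end{equation}
Since $f_g$ is a polynomial in the entries of $h$, and $h$ stays in a fixed compact set, there is a constant $L$ with
\begin{equation}\label{eq:L}
 \|\dot f_g\|\le L\|e_V\| .
\end{equation}
An explicit formula for $\dot f_g$ will not be needed.

The following lemma relates the potential to the pose error and to the force.
Put $\kappa=\tr K_R-\lambda_{\max}(K_R)>0$.

\begin{lem}\label{lem:P}
There is $c_0>0$ such that $P\ge c_0\|I-h\|_F^2$.
For each $E<2\kappa$ there is $\gamma>0$ such that $\|f_g\|^2\ge\gamma P$ whenever $P\le E$.
\end{lem}
\begin{pf}
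Write $Q=e^{\theta\hat u}$ with $\|u\|=1$, and put $\kappa_u=\tr K_R-u^TK_Ru\ge\kappa$.
Rodrigues' formula $Q=\cos\theta\,I+\sin\theta\,\hat u+(1-\cos\theta)uu^T$ gives
\begin{equation*}
 P_R=\kappa_u(1-\cos\theta),\quad \|I-h\|_F^2=4(1-\cos\theta)+\|r\|^2 ,
\end{equation*}
and the first claim follows.
Differentiating $P_R$ in $\theta$ and using \eqref{eq:kin} yields $u^Tf_R=\kappa_u\sin\theta$.
Thus, if $P\le E$,
\begin{equation*}
 \|f_R\|^2\ge\kappa_u^2\sin^2\theta=(2\kappa_u-P_R)P_R\ge(2\kappa-E)P_R .
\end{equation*}
Finally, $\|f_p\|^2=\|K_pr\|^2\ge2\lambda_{\min}(K_p)P_p$.
\end{pf}

\subsection{The dissipative control law}
The geometric impedance control law is
\begin{equation}\label{eq:law}
 \tilde T=\Mt\dot V_d^*+\Ct V_d^*+\tilde G-f_g-K_de_V .
\end{equation}
Substituting it into \eqref{eq:dyn} gives
\begin{equation}\label{eq:err}
 \Mt\dot e_V=-(\Ct+K_d)e_V-f_g ,
\end{equation}
which by \eqref{eq:props} is equivalent to the momentum equation
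\begin{equation}\label{eq:mom}
 \tfrac{d}{dt}(\Mt e_V)=(\Ct^T-K_d)e_V-f_g .
\end{equation}
We begin with the dissipation property of \citet{seo2023}.

\begin{thm}\label{thm:diss}
Under Assumptions~\ref{as:1} and~\ref{as:2} and the control law \eqref{eq:law}, the energy $V=\tfrac12e_V^T\Mt e_V+P$ satisfies $\dot V=-e_V^TK_de_V$.
In particular, $e_V\in L^2[t_0,\infty)$.
\end{thm}
\begin{pf}
By \eqref{eq:props}, \eqref{eq:kin} and \eqref{eq:err},
\begin{equation*}
 \dot V=e_V^T(\Mt\dot e_V+\Ct e_V+f_g)=-e_V^TK_de_V .
\end{equation*}
Since $V\ge0$, integration gives $\int_{t_0}^\infty e_V^TK_de_V\,dt\le V(t_0)$.
\end{pf}

The next assumption is the one used tacitly in the original proof, whose cross-term coefficient is a constant computed from $\lambda_{\max}(\Mt)$ and $\|\Ct\|$.

\begin{assum}\label{as:3}
The matrices $\Mt$ and $\Ct$ are bounded along each motion considered.
The bounds may depend on the motion.
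\end{assum}

This holds whenever $J_b^{-1}$ and $V_d^b$ are bounded.
Indeed, Theorem~\ref{thm:diss} bounds $e_V$, hence $\dot q=J_b^{-1}(e_V+V_d^*)$, and $C$ and $\dot J_b$ are linear in $\dot q$.

The only analytic tool is an elementary fact about first-order filters.

\begin{lem}\label{lem:filter}
If $a>0$ and $\dot y+ay=w\in L^2[t_0,\infty)$, then $y(t)\to0$.
\end{lem}
\begin{pf}
For $t\ge\tau\ge t_0$, variation of constants and the Cauchy--Schwarz inequality give
\begin{equation*}
 \|y(t)\|\le e^{-a(t-\tau)}\|y(\tau)\|+(2a)^{-1/2}\|w\|_{L^2[\tau,\infty)} .
\end{equation*}
Let $t\to\infty$ and then $\tau\to\infty$.
\end{pf}

We can now prove the main theorem.
The equilibrium in question is a nonsingular motion $q_d(t)$ with $g(q_d)=g_d$, and deviations from it are measured by $(h-I,e_V)$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold and that there is no external torque.
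Under the control law \eqref{eq:law}, the equilibrium $g=g_d$, $e_V=0$ is asymptotically stable.
More precisely:
\begin{enumerate}
 \item[(a)] it is stable in the sense of Lyapunov;
 \item[(b)] every motion in $\mathcal{R}$ satisfies $f_g\to0$, $e_V\to0$ and $p-p_d\to0$;
 \item[(c)] every motion with $V(t_0)<2\kappa$ satisfies $g_d^{-1}g\to I$.
\end{enumerate}
\end{thm}
\begin{pf}
For $a>0$, let $y_a=f_g+a\Mt e_V$.
By \eqref{eq:mom},
\begin{equation}\label{eq:key}
 \boxed{\;\dot y_a+ay_a=\dot f_g+a\big(a\Mt+\Ct^T-K_d\big)e_V\;}
\end{equation}
By \eqref{eq:L} and Assumption~\ref{as:3}, the right-hand side is at most a constant times $\|e_V\|$ in norm, so it belongs to $L^2$.
Lemma~\ref{lem:filter} gives $y_a\to0$, and therefore
\begin{equation*}
 f_g=2y_1-y_2\to0,\qquad \Mt e_V=y_2-y_1\to0 .
\end{equation*}
This proves (b), since $\Mt\succeq mI$ and $\|f_p\|=\|K_pr\|$.

For (c), we have $P\le V(t_0)<2\kappa$ at all times, so Lemma~\ref{lem:P} gives $c_0\|I-h\|_F^2\le P\le\|f_g\|^2/\gamma\to0$.

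For (a), we have $\tfrac m2\|e_V\|^2+c_0\|I-h\|_F^2\le V(t)\le V(t_0)$, and $V(t_0)$ tends to zero as the initial state tends to the equilibrium.
\end{pf}

The same identity also provides a rate.

\begin{cor}\label{cor:exp}
Under the assumptions of Theorem~\ref{thm:main}, if $V(t_0)<2\kappa$, then $h-I$ and $e_V$ tend to zero exponentially.
\end{cor}
\begin{pf}
By \eqref{eq:key}, $\|\dot y_1+y_1\|\le c_1\|e_V\|$ for some $c_1$, so $\frac{d}{dt}\|y_1\|^2\le-\|y_1\|^2+c_1^2\|e_V\|^2$.
Set $U=\|y_1\|^2+NV$ with $N=(c_1^2+1)/\lambda_{\min}(K_d)$.
Then
\begin{equation*}
 \dot U\le-\|y_1\|^2-\|e_V\|^2 .
\end{equation*}
Since $P\le\|y_1-\Mt e_V\|^2/\gamma$ and $\Mt$ is bounded, we have $U\le c_2(\|y_1\|^2+\|e_V\|^2)$ for some $c_2>0$.
Hence $NV\le U\le U(t_0)e^{-(t-t_0)/c_2}$.
\end{pf}

\begin{rem}
Comments on Theorem~\ref{thm:main}.
\begin{enumerate}
 \item Part (b) is the conclusion that the estimate of \citet{seo2023} provides on the whole reachable set.
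 The restriction in (c) cannot be removed.
 If $u$ is a unit eigenvector for $\lambda_{\max}(K_R)$, then $Q=2uu^T-I$, $r=0$, $e_V=0$ gives $f_g=0$ and $V=2\kappa$.
 This is a second equilibrium whenever the arm can follow that pose without singularities.
 \item For the local statement, hypotheses on the reference suffice.
 Suppose that $V_d^b$ is bounded and that $q_d$ stays in a compact set of nonsingular configurations.
 On a thin tube around $q_d(t)$, the matrix $J_b^{-1}$ is bounded and $P$ is comparable to $\|q-q_d\|^2$.
 A motion starting there with small energy cannot leave the tube, so it exists for all time and satisfies Assumptions~\ref{as:1} and~\ref{as:3}.
\end{enumerate}
\end{rem}

\subsection{The exact compensation control law}
\citet{seo2023} also propose a second controller.
For $\lambda_g>0$, put $\bar V_d=V_d^*-\lambda_gf_g$ and $\bar e_V=e_V+\lambda_gf_g$, and let
\begin{equation}\label{eq:law2}
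 \tilde T=\Mt\dot{\bar V}_d+\Ct\bar V_d+\tilde G-f_g-K_d\bar e_V .
\end{equation}
Their energy calculation for this law is already short, and we claim no simplification of it.
We include it for completeness, together with the passage to the limit.

\begin{thm}\label{thm:second}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, that $\Mt$ is bounded along each motion, and that there is no external torque.
Under the control law \eqref{eq:law2}, statements (a)--(c) of Theorem~\ref{thm:main} hold with $V$ replaced by $W=\tfrac12\bar e_V^T\Mt\bar e_V+P$.
\end{thm}
\begin{pf}
Equation \eqref{eq:err} now holds with $\bar e_V$ in place of $e_V$, so
\begin{equation*}
 \dot W=-\bar e_V^TK_d\bar e_V-\lambda_g\|f_g\|^2 .
\end{equation*}
Thus $\bar e_V$, $f_g$ and $e_V$ belong to $L^2$.
By \eqref{eq:L}, so does $\dot f_g+f_g$, and Lemma~\ref{lem:filter} gives $f_g\to0$.
Both $W$ and $P$ have limits, because $W$ is monotone and $\dot P=f_g^Te_V$ is integrable.
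Hence $\bar e_V^T\Mt\bar e_V$ has a limit.
This function is integrable since $\Mt$ is bounded, so the limit is zero.
This proves (b), and (a) and (c) follow from the monotonicity of $W$ as before.
\end{pf}

\section{A Counterexample with Unbounded Reference Velocity}\label{sec:example}
We show that Assumption~\ref{as:3} cannot be deleted from Theorem~\ref{thm:main}.
If the reference spins ever faster about the base axis, gyroscopic forces prevent the arm from correcting its moment of inertia $M_{11}$ about that axis.

For a serial arm on a fixed base, $M$ and $J_b$ do not depend on $q_1$.
Choose a nonsingular configuration $q^\circ$ with $\beta=\|\nabla M_{11}(q^\circ)\|>0$.
By analyticity, one exists unless $M_{11}$ is constant or the arm is everywhere singular.

\begin{prop}\label{prop:counter}
For such an arm and any positive definite gains, there is a smooth reference with the following property.
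All motions under \eqref{eq:law} that start near the equilibrium satisfy Assumptions~\ref{as:1} and~\ref{as:2} and have $\Mt$ bounded, but the equilibrium is not asymptotically stable.
\end{prop}
\begin{pf}
Take $t_0=0$, let $\iota=(1,0,\dots,0)^T$, and put
\begin{equation*}
 q_d(t)=q^\circ+\nu(e^t-1)\iota,\qquad g_d=g(q_d),
\end{equation*}
with $\nu>0$ to be chosen.
For $x=q-q_d$, the product of exponentials formula gives $h=g(q^\circ)^{-1}g(q^\circ+x)$.
Hence $e_V=J_b\dot x$ by \eqref{eq:kin}.
So $V$ is a function of $(x,\dot x)$ alone, independent of $t$ and $\nu$.
Near zero it is comparable to $\|x\|^2+\|\dot x\|^2$, because $J_b(q^\circ)$ is invertible.
By Theorem~\ref{thm:diss}, small initial errors stay small.
The corresponding motions exist for all time and are uniformly nonsingular.

Let $\ell=(M\dot x)_1$ and $\rho=\big(J_b^T(f_g+K_de_V)\big)_1$.
The first joint-space component of \eqref{eq:err} is (Appendix~\ref{app:joint})
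\begin{equation}\label{eq:first}
 \dot\ell+\tfrac12\nu e^t\dot M_{11}=-\rho .
\end{equation}
Start from $x(0)=\delta\nabla M_{11}(q^\circ)/\beta$ and $\dot x(0)=0$.
For all sufficiently small $\delta>0$, the energy bound gives $|\ell|+|\rho|\le c\delta$ for all $t$, where $c>0$ is independent of $\delta$ and $\nu$.
Solving \eqref{eq:first} for $\dot M_{11}$ and integrating by parts, we obtain
\begin{equation*}
 \big[M_{11}(q)\big]_0^t=-\frac2\nu\Big(e^{-t}\ell(t)+\int_0^te^{-s}(\ell+\rho)\,ds\Big).
\end{equation*}
This is at most $2c\delta/\nu$ in absolute value.
On the other hand, $M_{11}(q(0))-M_{11}(q^\circ)\ge\beta\delta/2$ for small $\delta$.
With $\nu=8c/\beta$, it follows that
\begin{equation*}
 M_{11}(q^\circ+x(t))-M_{11}(q^\circ)\ge\beta\delta/4\qquad(t\ge0).
\end{equation*}
Thus $x$ stays away from zero, however small $\delta$ is.
Since $x\mapsto h$ is a diffeomorphism near zero, $h$ does not tend to $I$.
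\end{pf}

\section{Conclusion and Future Works}\label{sec:conclusion}
For nonsingular motions with no external torque and with bounded $\Mt$ and $\Ct$, the asymptotic stability of geometric impedance control follows from the energy balance and the identity \eqref{eq:key}.
The same identity gives exponential convergence below the energy level $2\kappa$, and Proposition~\ref{prop:counter} shows that the boundedness hypothesis cannot be omitted.

The convergence argument uses the geometry of $\SE$ only through \eqref{eq:kin} and \eqref{eq:L}.
It would be interesting to adapt it to time-varying stiffness and to redundant manipulators, which we have not treated.

\appendix
\section{Derivations}\label{app}

\subsection{The inertia properties \eqref{eq:props}}\label{app:inertia}
Formula \eqref{eq:christoffel} gives $C+C^T=\dot M$.
Therefore
\begin{align*}
 \dot{\Mt}&=J_b^{-T}\big(\dot M-MJ_b^{-1}\dot J_b-\dot J_b^TJ_b^{-T}M\big)J_b^{-1}\\
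 &=\Ct+\Ct^T .
\end{align*}
Since the joint torus is compact, the lower bound holds with $m=\min_q\lambda_{\min}(M(q))/\max_q\|J_b(q)\|^2$.

\subsection{The error kinematics \eqref{eq:kin}}\label{app:kin}
Differentiating $h=g_d^{-1}g$ gives
\begin{equation*}
 \dot h=h\hat V^b-\hat V_d^bh=h\big(\hat V^b-h^{-1}\hat V_d^bh\big)=h\hat e_V ,
\end{equation*}
that is, $\dot Q=Q\hat e_\Omega$ and $\dot r=Qe_v$.
For $A\in\mathbb{R}^{3\times3}$ and $z\in\mathbb{R}^3$, we have $-\tr(A\hat z)=z^T(A-A^T)^\vee$.
Hence \eqref{eq:P} and \eqref{eq:f} yield
\begin{equation*}
 \dot P=-\tr(K_RQ\hat e_\Omega)+r^TK_pQe_v=f_R^Te_\Omega+f_p^Te_v .
\end{equation*}

\subsection{The base joint equation \eqref{eq:first}}\label{app:joint}
This calculation is used only in Section~\ref{sec:example}.
Substituting $e_V=J_b\dot x$ into \eqref{eq:err} and multiplying by $J_b^T$ gives
\begin{equation*}
 M\ddot x+C(q,\dot q)\dot x=-J_b^T(f_g+K_de_V).
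\end{equation*}
Since $\partial_1M=0$ and $\dot q=\dot x+\nu e^t\iota$, formula \eqref{eq:christoffel} gives
\begin{align*}
 (C\dot x)_1&=\sum_{j,k}\partial_kM_{1j}\,\dot x_j\dot x_k+\tfrac12\nu e^t\sum_j\partial_jM_{11}\,\dot x_j\\
 &=(\dot M\dot x)_1+\tfrac12\nu e^t\dot M_{11}.
\end{align*}
Adding $(M\ddot x)_1$ yields \eqref{eq:first}.

\end{document}
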